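# One Inverter Identifies Every Connected Multi-Phase Grid with Generic Load Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for topology identification by probing need an inverter at every leaf of a radial feeder, and they recover only a reduced feeder unless all buses are metered. These limits come from linearizing the power flow. This work considers the exact AC model of a resistive-inductive grid, possibly meshed and multi-phase, with wye-connected exponential loads and with its unloaded nodes Kron-reduced. A single inverter varies its active power over an arbitrarily short interval and reads its own voltage magnitude without noise. Suppose that the grid is connected, that each load consumes active power and has nonzero reactive power, and that the load exponents avoid one algebraic hypersurface depending only on the number of nodes. Then this one curve determines the topology among all grids with no more nodes. Absent shunts and transformers, it also determines all admittances, phases, and loads. Nothing generic is assumed about the impedances, the load sizes, or the nonsingular operating point. For a model class with $D$ real parameters, $D+1$ random readings suffice. Identification is Hölder stable on compact classes, but the precision it requires can grow faster than any polynomial in the number of nodes.

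**Index Terms.** Identifiability; inverter probing; AC power flow; Ax–Schanuel theorem.

## I. Introduction

A distribution operator who wants to control a feeder needs a model of its lines, phases, and loads. Records of all three are often out of date, and instruments are expensive. It is therefore natural to ask how many buses must be instrumented before the data determine the model.

Passive methods need many. Under a linearized model, a radial grid can be learned from meters at all leaves if its hidden nodes have degree at least three [1]. Phases and topology of radial three-phase grids can be learned from voltage statistics across the grid [2]. Phasor data give the Kron-reduced admittance matrix if the hidden nodes inject no current [3]. For an arbitrary graph, the number of snapshots needed has recently been determined, with a phasor measurement unit at every node [4].

Probing uses inverters to excite the grid on purpose. It has been used to infer loads on a known network [5] and to infer the network itself [6], [7]. The closest work is that of Cavraro and Kekatos [8], who treat the linearized single-phase radial model with every leaf probed. They recover the feeder if all voltages are metered, and a reduced feeder if only the probed buses are. They leave meshed and multi-phase grids open. In their model, a bus that is probed and metered alone reveals one number, its resistance to the substation.

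In other fields, nonlinearity is known to help identification. A generic sigmoidal neural network is determined by its input-output map [9], and some semilinear elliptic equations by measurements at one point [10]. For directed networks with known graph and known nonlinearities, exciting sources and measuring sinks gives generic local identifiability [11]. These results do not cover a power grid of unknown size and topology with one scalar input and one scalar output.

This work makes three contributions. First, it proves that one inverter identifies every connected grid whose loads follow the exponential model with generic exponents (Sections III–IV). Second, it shows that one reading more than the number of unknowns is enough (Section V). Third, it bounds the effect of noise from both sides (Section VI). The results concern identifiability, and no efficient algorithm is claimed.

The main tool is Ax's theorem [12]. The use of derivations with it comes from [12], [13]. A Schanuel inequality for generic powers, related to (8) below, appears in [14]. The passage to a single exceptional hypersurface follows [15]. The count of readings follows Sontag [16], and the instability bound follows the entropy argument of Mandache [17].

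## II. Modeling Preliminaries

A *node* is one phase of one bus. The substation is an ideal voltage source and is not counted as a node. Unloaded nodes are removed by Kron reduction, and the others form the set $\mathcal N=\{1,\dots,N\}$. The phasors of nodal voltages and injected currents satisfy

$$V=w+ZI, \tag{1}$$

where $w$ is the no-load voltage.

**Definition 1.** A *network* is a pair $(Z,w)$, where $Z$ is complex symmetric with $\operatorname{Re}Z\succ0$ and $\operatorname{Im}Z\succ0$, and $w$ has no zero entry. Its *topology* is the graph joining $m\ne n$ when $Y_{mn}\neq0$, where $Y:=Z^{-1}$. The network is *connected* if this graph is. It is *standard* if $w_1=1$ and $w_n^3=1$ for all $n$.

A complex symmetric $M$ with $\operatorname{Re}M\succ0$ is invertible, with $\operatorname{Re}M^{-1}=M^{-1}(\operatorname{Re}M)M^{-H}$ and $\operatorname{Im}M^{-1}=-M^{-1}(\operatorname{Im}M)M^{-H}$. Hence $\operatorname{Re}Y\succ0\succ\operatorname{Im}Y$. The same identities show that Definition 1 covers any feeder whose lines have positive definite resistance and reactance matrices, since Kron reduction only deletes rows and columns of $Z$.

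With a balanced source and no shunts or transformers, the network is standard and $w_n$ gives the phase of node $n$. Mutual coupling between phases counts toward connectivity. Inversion preserves block-diagonal structure, so the nonzero entries of $Z$ form a connected graph exactly when those of $Y$ do.

Write $v_n=|V_n|$ and $u_n=v_n^2$, and define

$$s_n=p_n+jq_n:=V_n\bar I_n,\qquad g_n=G_n-jB_n:=I_n/V_n .$$

Thus $G_n=p_n/u_n$ and $B_n=q_n/u_n$. Polynomials and rational functions "in $V$" are always in the $2N$ real variables $(\operatorname{Re}V,\operatorname{Im}V)$.

**Lemma 1.** *In any network:*

*(i) $V$ and $(G,B)$ are rational functions of each other. Both $(G,B)$ and $(p,q)$ are analytic coordinates near $V=w$, where they vanish.*

*(ii) If only $g_n$ is nonzero, then*

$$u_n=\frac{|w_n|^2}{|1-Z_{nn}g_n|^2}=|w_n|^2\left(1+2G_n\operatorname{Re}Z_{nn}+2B_n\operatorname{Im}Z_{nn}+\cdots\right). \tag{2}$$

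*If only $g_m$ and $g_n$ are nonzero, then $V_m=E(g_n)/(1-\zeta(g_n)g_m)$, where $E$ is rational, $E(0)=w_m$, and*

$$\zeta(g_n)=Z_{mm}+\frac{Z_{mn}^2g_n}{1-Z_{nn}g_n}. \tag{3}$$

*(iii) If the network is connected and $N\ge2$, then $u_n,p_n,q_n$ are irreducible over $\mathbb R$ and pairwise non-proportional.*

*Proof.* Equation (1) gives $V=(\mathrm{Id}-Z\operatorname{dg}(g))^{-1}w$, and $ds=\operatorname{dg}(w)\bar Y\,d\bar V$ at $V=w$. Claims (i) and (ii) follow. In (iii), node $n$ has a neighbor, so $V_n=\xi_1+j\xi_2$ and $I_n=\xi_3+j\xi_4$ belong to a system of affine coordinates. The three polynomials are $\xi_1^2+\xi_2^2$, $\xi_1\xi_3+\xi_2\xi_4$, and $\xi_2\xi_3-\xi_1\xi_4$. ∎

Loads follow the usual exponential model [18], in which node $n$ draws

$$P_n=a_nv_n^{\alpha_n},\qquad Q_n=b_nv_n^{\beta_n}.$$

A *grid* is a tuple $\mathcal G=(Z,w,a,b,\alpha,\beta)$ made of a network and four real vectors.

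Two published results will be used throughout. Let $\mathbb M$ be the field of germs of real meromorphic functions at a point of $\mathbb R$.

**Lemma 2** (Ax [12, Th. 3]). *If $f_1,\dots,f_m\in\mathbb M$, with $m\ge1$, are analytic and linearly independent over $\mathbb Q$ modulo constants, then*

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})\ge m+1 .$$

Call a set *definable* if it is given by a first-order formula over the reals involving $+,\cdot,<,\exp$, and real constants.

**Lemma 3** ([19], [20]). *A definable set is a finite union of connected analytic submanifolds. Projections do not increase its dimension, and projections with finite fibers preserve it.*

## III. Grid Probing using a Single Inverter

An inverter at node 1 injects active power $\delta$. The power flow equations are

$$p_n=\delta\,1_{n=1}-P_n,\qquad q_n=-Q_n,\qquad n\in\mathcal N, \tag{4}$$

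and solutions are required to have no zero entry. The operator knows $\delta$ and reads $v_1$. Everything else is unknown, including $N$ and the load at node 1.

Suppose $a_n$ and $b_n$ change at relative rates $c_n$ and $d_n$ while $\delta$ is fixed. The first-order change $\dot V$ solves

$$\dot p_n=-P_n(\alpha_n\nu_n+c_n),\qquad \dot q_n=-Q_n(\beta_n\nu_n+d_n), \tag{5}$$

where $\nu_n:=\operatorname{Re}(\dot V_n/V_n)$, and $\dot p_n,\dot q_n$ are the derivatives of the polynomials $p_n,q_n$ along $\dot V$.

A solution of (4) is *regular* if the linear system (5) is nonsingular, that is, if the power flow Jacobian is. A regular solution extends to an analytic *branch* $V(\delta)$ of regular solutions over an open interval. The function $v_1(\delta)$ on a branch is a *response* of the grid.

One ambiguity cannot be avoided: an ideal transformer placed in front of a hidden load is invisible.

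**Definition 2.** Two $N$-node grids are *equivalent* if, after relabeling nodes $2,\dots,N$, there are a real invertible $H=\operatorname{dg}(h)$ with $h_1=1$ and a complex $\theta$ with $|\theta|=1$ such that

$$Z'=HZH,\quad w'=\theta Hw,\quad \alpha'=\alpha,\quad\beta'=\beta,\quad a_n'=\frac{a_n}{|h_n|^{\alpha_n}},\quad b_n'=\frac{b_n}{|h_n|^{\beta_n}} .$$

Equivalent grids have the same topology, and the map $V'=\theta HV$ shows that they have the same responses. Equivalent standard grids are identical up to relabeling, because $\theta=1$ and each $h_n$ is then a real cube root of unity.

**Assumption 1.** The network is connected, and $a_n>0$ and $b_n\ne0$ for all $n$.

**Theorem 1.** *For every $N\ge2$ there is a nonzero polynomial $F_N$ with integer coefficients for which the following holds. Let $\mathcal G$ be an $N$-node grid satisfying Assumption 1 and $F_N(\alpha,\beta)\ne0$. Let $\mathcal G'$ be any grid, with $N'$ nodes. If a response of $\mathcal G$ and a response of $\mathcal G'$ coincide on an open interval, then $N'\ge N$. If moreover $N'=N$, the two grids are equivalent.*

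A grid $\mathcal G$ satisfying these hypotheses will be called *admissible*. The same $F_N$ serves all networks. The theorem therefore covers uniform $r/x$ ratios, transposed lines, and symmetric meshes, at any loading and on any branch. The competitor $\mathcal G'$ may have constant-power loads, generation, or unloaded nodes. Two admissible grids with a common response are equivalent, with no prior bound on their sizes.

Connectivity is necessary, since otherwise the component of node 1 is a smaller grid with the same response. A condition on the exponents is necessary too. In a lightly loaded single-phase feeder, replace a hidden leaf by two leaves, each with half the line admittance and half the load. The response does not change. This example also shows that competitors with $N'>N$ do exist.

The proof has three stages:

- *s1)* the probed branch satisfies no polynomial equation, and every load leaves its own trace on the response;
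- *s2)* the nodes of $\mathcal G$ can be matched to nodes of $\mathcal G'$;
- *s3)* the matching forces the two grids to be equivalent.

## IV. Grid Identifiability

Until the proof of Theorem 1, the grid $\mathcal G$ satisfies Assumption 1 and the following.

**Assumption 2.** The $2N$ exponents of $\mathcal G$ are algebraically independent over $\mathbb Q$.

Fix a point of the interval on which the responses coincide, and view all quantities on the two branches as elements of $\mathbb M$ or $\mathbb M[j]$. Primes refer to $\mathcal G'$. Put $x_n:=\log v_n$ and $\mathcal E_n:=\mathbb Q+\mathbb Q\alpha_n+\mathbb Q\beta_n$.

The *generators* of a grid are the germs $x_n$, $\alpha_nx_n$, and $\beta_nx_n$, where the second is omitted if $a_n=0$ and the third if $b_n=0$. Let $\mathcal A$ be their $\mathbb Q$-span modulo constants. Let $r$ be the dimension of the $\mathbb R$-span of the $x_n$ modulo constants.

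All generators lie in a field generated over $\mathbb R$ by $r$ of the $x_n$. By (4), their exponentials are algebraic over $\mathbb R(V,\delta)$. Lemma 2 therefore gives, for any grid,

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(V,\delta)\ge\dim_{\mathbb Q}\mathcal A-r+1. \tag{6}$$

This also holds when $\mathcal A=0$, since $\delta$ is not constant.

Stage *s1)* consists of the next two results, which are proved in the appendix.

**Proposition 1.** *On any branch of $\mathcal G$, the $2N+1$ germs $(\operatorname{Re}V,\operatorname{Im}V,\delta)$ are algebraically independent over $\mathbb R$. Moreover $r=N$, so that $\mathcal A=\bigoplus_n\mathcal E_nx_n$ has dimension $3N$.*

Thus a polynomial identity observed along the probed curve holds at every state of the network, as if all nodes had been probed.

**Lemma 4.** *Let $c,d\in\mathbb R^N$. If the solution of (5) has $\nu_1=0$ along a branch of $\mathcal G$, then $c=d=0$.*

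Stage *s2)* starts by showing that a competitor must reproduce every generator of $\mathcal G$.

**Proposition 2.** *If $v_1=v_1'$, then $\mathcal A\subseteq\mathcal A'$. In particular $N'\ge N$.*

*Proof.* Let $\mathbb F\subset\mathbb M$ be generated over $\mathbb R$ by $\delta$, the real and imaginary parts of $V$ and $V'$, the generators of both grids, and their exponentials. For an $\mathbb R$-linear derivation $\partial$ of $\mathbb F$ and a generator $f$, put

$$\omega_f(\partial):=e^{-f}\partial(e^f)-\partial f .$$

If an integer combination of generators is constant, so is the corresponding product of exponentials, and the same combination of the $\omega_f$ vanishes. Hence $f\mapsto\omega_f(\partial)$ extends $\mathbb Q$-linearly to $\mathcal A+\mathcal A'$.

We have $\partial v_n/v_n=\partial x_n+\omega_{x_n}$ and $\partial P_n=P_n(\alpha_n\partial x_n+\omega_{\alpha_nx_n})$, and similarly for $Q_n$. Suppose $\partial\delta=0$ and apply $\partial$ to (4). Then $\dot V=\partial V$ solves (5), with $\nu_n=\partial v_n/v_n$ and

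$$c_n=\omega_{\alpha_nx_n}-\alpha_n\omega_{x_n},\qquad d_n=\omega_{\beta_nx_n}-\beta_n\omega_{x_n}. \tag{7}$$

The same holds for $\mathcal G'$, where the terms of omitted generators are absent.

Choose a basis $f_1,\dots,f_m$ of $\mathcal A+\mathcal A'$ among the generators, and consider the $\mathbb F$-linear map

$$\partial\mapsto\big(\partial\delta,\omega_{f_1}(\partial),\dots,\omega_{f_m}(\partial)\big)\in\mathbb F^{m+1}.$$

If $\partial$ is in its kernel, regularity gives $\partial V=0$ and $\partial V'=0$. Then $\partial$ kills all voltage magnitudes, hence all generators and their exponentials, so $\partial=0$. The space of derivations has dimension $\operatorname{trdeg}_{\mathbb R}\mathbb F$, which is at least $m+1$ by Lemma 2. The map is thus bijective.

Let $\varphi:\mathcal A+\mathcal A'\to\mathbb Q$ be a linear functional vanishing on $\mathcal A'$. Take the derivation with $\partial\delta=0$ and $\omega_f(\partial)=\varphi(f)$. Regularity of the branch of $\mathcal G'$ gives $\partial V'=0$, so $\partial v_1=\partial v_1'=0$. By Lemma 4, the real constants in (7) vanish:

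$$\varphi(\alpha_nx_n)=\alpha_n\varphi(x_n),\qquad\varphi(\beta_nx_n)=\beta_n\varphi(x_n).$$

The values of $\varphi$ are rational and $\alpha_n$ is not, so all three values are zero. Every functional vanishing on $\mathcal A'$ therefore vanishes on $\mathcal A$. This gives $\mathcal A\subseteq\mathcal A'$ and $3N\le\dim\mathcal A'\le3N'$. ∎

Write $z_n:=(u_n,p_n,q_n)$. Two triples are *commensurable* if, for some $k\ge1$, the $k$-th power of each entry of either is a constant times a Laurent monomial in the entries of the other.

**Proposition 3.** *Suppose $v_1=v_1'$ and $N'=N$. Then $\mathcal G'$ is connected, the germs $(\operatorname{Re}V',\operatorname{Im}V')$ are algebraically independent, and $p_1'=p_1$. After relabeling nodes $2,\dots,N$, the triples $z_n$ and $z_n'$ are commensurable for all $n$.*

*Proof.* By Proposition 2, $\mathcal A'=\mathcal A$. Hence no generator of $\mathcal G'$ is omitted, and all $3N$ are independent over $\mathbb Q$ modulo constants. Algebraic independence follows from (6). By regularity, a component of $\mathcal G'$ not containing node 1 would have constant voltages, so $\mathcal G'$ is connected.

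Write $x_m'=\sum_n\gamma_nx_n$ modulo constants. Since $\mathcal E_m'x_m'\subseteq\mathcal A$ and $r=N$, we have $\gamma_n\mathcal E_m'\subseteq\mathcal E_n$. Both $\mathcal E'_m$ and $\mathcal E_n$ have dimension three, so equality holds if $\gamma_n\ne0$. If $\gamma_n$ and $\gamma_l$ were both nonzero with $l\ne n$, then $\mathcal E_l$ would be a real multiple of $\mathcal E_n$. This would give $\alpha_l\in\mathbb Q(\alpha_n,\beta_n)$, contrary to Assumption 2. So each $\mathcal E_m'x_m'$ equals some $\mathcal E_nx_n$. This matching is a bijection, and it fixes node 1 because $x_1'=x_1$. Relabel accordingly. Exponentiating proves commensurability for $n\ge2$.

It remains to treat node 1. Let $\mathbb K$ be the field of elements of $\mathbb M[j]$ that are algebraic over $\mathbb R(V)$. It is closed under conjugation and contains $g_2',\dots,g_N'$. By Proposition 1, $P_1=\delta-p_1$ is transcendental over $\mathbb K$. Since $\mathcal E_1'=\mathcal E_1$, each of $P_1'$ and $Q_1'$ is a nonzero constant times a product of rational powers of $v_1$, $|Q_1|$, and $P_1$. Hence

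$$s_1'=p_1+P_1-P_1'-jQ_1'$$

is a Laurent polynomial over $\mathbb K$ in some real root $P_1^{1/k}$.

Substitute $I_n'=g_n'V_n'$ for $n\ge2$ in (1) and solve. This gives $V_1'=E+\zeta I_1'$, where $E$ and $\zeta$ are rational in $g_2',\dots,g_N'$ and take the values $w_1'$ and $Z_{11}'$ at the origin. The $g_n'$ are algebraically independent by Lemma 1(i). So $E$ and $\zeta$ are well-defined nonzero elements of $\mathbb K$.

Multiplying by $\bar V_1'$ shows that $\sigma:=s_1'-u_1/\bar\zeta$ satisfies $\sigma\bar\sigma=|E|^2u_1/|\zeta|^2\in\mathbb K$. The Laurent polynomials $\sigma$ and $\bar\sigma$ have the same highest and lowest exponents. Both exponents must then be zero, so $s_1'\in\mathbb K$.

Taking real parts gives $P_1-P_1'\in\mathbb K$, which forces $P_1'=P_1$ and $p_1'=p_1$. Taking imaginary parts shows that $Q_1'$ involves only $v_1$ and $|Q_1|$. It does involve $|Q_1|$, because $\beta_1'$ is irrational. Hence $z_1$ and $z_1'$ are commensurable. ∎

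Stage *s3)* no longer involves the load model. It is the next result, proved in the appendix.

**Proposition 4.** *Consider two connected networks with $N\ge2$ nodes, and states $V,V'\in\mathbb M[j]^N$, each having algebraically independent real and imaginary parts. Suppose $u_1'=u_1$, $p_1'=p_1$, and $z_n,z_n'$ are commensurable for all $n$. Then $V'=\theta HV$, $w'=\theta Hw$, $Z'=HZH$, and $s'=s$, with $\theta$ and $H$ as in Definition 2.*

*Proof of Theorem 1.* First let Assumption 2 hold. Proposition 2 gives $N'\ge N$. If $N'=N$, Propositions 3 and 4 give the required relations between the networks. They also give $a_n'|h_n|^{\alpha_n'}v_n^{\alpha_n'}=a_nv_n^{\alpha_n}$ and the analogous reactive identity. Since $v_n$ is not constant, the grids are equivalent.

Now let $\mathcal B\subset\mathbb R^{2N}$ be the set of exponents for which the conclusion fails for some $\mathcal G$ satisfying Assumption 1 and some $\mathcal G'$ with $N'\le N$. This set is definable. Indeed, connectivity, regularity, and equivalence are first-order conditions. So is coincidence of the responses through two regular solutions at $\delta_0$. It says that for every $\epsilon>0$ and all $\delta$ close enough to $\delta_0$, there are solutions within $\epsilon$ of the given ones with $v_1=v_1'$.

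By the first paragraph, each point of $\mathcal B$ is a zero of a nonzero integer polynomial. By Lemma 3, $\mathcal B$ is a finite union of connected analytic manifolds. On each of them, Baire's theorem gives one such polynomial that vanishes on a nonempty open subset, and hence on the whole manifold. Let $F_N$ be the product of these polynomials. ∎

## V. Grid Identifiability with Finite Data

An inverter visits only finitely many levels $\delta_1,\dots,\delta_T$. Two grids *agree* at $\delta$ if they have regular solutions there with the same $v_1$. Solutions at different levels need not lie on the same branch.

A *model class* $\mathcal C$ is a finite union of semialgebraic sets of grids, possibly of different sizes. The levels *identify $\mathcal G$ within $\mathcal C$* if every grid of $\mathcal C$ that agrees with $\mathcal G$ at all of them either has more nodes than $\mathcal G$ or is equivalent to it.

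**Theorem 2.** *Let $\mathcal C$ be a model class of dimension at most $D$.*

*(i) For each admissible $\mathcal G$, almost every choice of $D+1$ levels identifies $\mathcal G$ within $\mathcal C$.*

*(ii) Almost every choice of $2D+1$ levels identifies all admissible grids of $\mathcal C$ within $\mathcal C$ simultaneously.*

*Proof.* Let $\Delta(\mathcal G,\mathcal G')$ be the set of levels at which two grids agree. These sets form a definable family. By Lemma 3, each is finite or contains an interval.

Suppose it contains an interval. The regular solutions of a grid are covered by countably many branches, so some pair of branches has $v_1=v_1'$ at uncountably many levels. By analyticity these responses coincide on an interval, and Theorem 1 applies.

Identification can therefore fail only through a $\mathcal G'$ for which $\Delta(\mathcal G,\mathcal G')$ is finite. Consider the tuples $(\mathcal G',\delta_1,\dots,\delta_T)$ for which this set has empty interior and contains every $\delta_t$. They form a definable set with finite fibers over $\mathcal C$, so its dimension is at most $D$. Its projection to $\mathbb R^T$ has measure zero when $T>D$. This proves (i). For (ii), let $\mathcal G$ range over $\mathcal C$ as well, which raises the bound to $2D$. ∎

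Standard single-phase grids with at most $N$ loaded buses and $L$ lines form a class with $D=2L+4N$. So $2L+4N+1$ levels drawn uniformly from the probing interval suffice almost surely. For a radial feeder with all buses loaded, this is $6N+1$ scalar readings.

The count is within one of optimal when all buses are loaded. Fewer than $2L+4N$ fixed levels give a smooth map from an open subset of $\mathbb R^{2L+4N}$ to a space of lower dimension. By the constant rank theorem, its fibers have positive dimension on a dense open set.

## VI. Grid Identifiability with Noisy Data

For standard grids of equal size, let $\operatorname{dist}(\mathcal G',\mathcal G)$ be the Euclidean distance between their parameters, minimized over relabelings. Set it to 1 if the sizes differ.

**Proposition 5.** *Let $\mathcal G$ be admissible and standard, and let $\mathcal C$ be a compact model class of standard grids with at most $N$ nodes. Fix $\eta>0$ and exact readings of $\mathcal G$ at levels that identify it within $\mathcal C$. There are $C,\kappa>0$ with the following property. Suppose that at each level, $\mathcal G'\in\mathcal C$ has a solution with magnitudes in $[\eta,1/\eta]$, with Jacobian determinant at least $\eta$ in modulus, and with $v_1'$ within $\epsilon$ of the reading. Then $\operatorname{dist}(\mathcal G',\mathcal G)\le C\epsilon^\kappa$.*

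*Proof.* The grids of $\mathcal C$, together with solutions obeying the two bounds involving $\eta$, form a compact subanalytic set. The largest misfit and the distance to $\mathcal G$ are continuous subanalytic functions on it, and the second vanishes wherever the first does. Under these conditions, the Łojasiewicz inequality [21, Th. 6.4] bounds the second by a constant times a positive power of the first. ∎

This stability cannot be uniform in $N$, even for lightly loaded radial feeders.

**Proposition 6.** *Let $K\ge1$ be an integer and $N\ge K^2+2K+3$. There are two admissible standard radial feeders with $N$ nodes, non-isomorphic topologies, and all line impedances equal to $(1+j)/(2N)$, whose responses differ by at most $(K+6)2^{-K}$ for $|\delta|\le1/20$.*

*Proof.* Fix $a_n=b_n=1/(100N)$ and exponents in $[0,2]$ with $F_N\ne0$. Take any tree on $\mathcal N$ and attach node 1 to the substation. Then $|Z_{mn}|<1$.

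Replace $\bar V$ by an independent variable $W$, and $v_n^2$ by $V_nW_n$. Let $s$ and $\tilde s$ be the resulting expressions for $p+jq$ and $p-jq$ given by (4). Consider the map

$$(V,W)\mapsto\big(\mathbf 1+Z(\tilde s/W),\ \mathbf 1+\bar Z(s/V)\big),$$

with entrywise division, on the polydisc of radius $1/2$ around $(\mathbf 1,\mathbf 1)$. For complex $|\delta|<1/10$, we have $\|s\|_1,\|\tilde s\|_1\le0.145$, so the image lies in the polydisc of radius $0.29$.

By the Earle–Hamilton theorem [22], a holomorphic map of a bounded domain strictly into itself is a contraction for the Carathéodory metric. The fixed point is therefore unique, nonsingular, and holomorphic in $\delta$. For real $\delta$, uniqueness gives $W=\bar V$.

The response $(V_1W_1)^{1/2}$ is bounded by $3/2$. It thus equals $\sum_kr_k(20\delta)^k$ with real $|r_k|\le\frac32 2^{-k}$. Sort the trees by the intervals of length $2^{-K}$ that contain $r_0,\dots,r_{K-1}$. There are at most $(3\cdot2^K)^K\le2^{K(K+2)}<2^{N-2}$ classes.

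On the other hand, each of the $2^{N-2}$ compositions of $N-1$ lists the numbers of nodes at successive depths below node 1 in some tree. Two non-isomorphic rooted trees therefore share a class. Their responses differ by at most $K2^{-K}+6\cdot2^{-K}$. ∎

Telling feeders apart from one bus may thus require a precision of $2^{-\Omega(\sqrt N)}$. For admissible grids, the case for probing every leaf as in [8] rests on conditioning and speed, since identifiability already holds with one inverter.

## VII. Conclusions

Under the exact AC model, the voltage response of one inverter determines any connected resistive-inductive grid, meshed or multi-phase, whose exponential loads satisfy Assumption 1 and have generic exponents. Up to ideal transformers, the grid is the unique smallest one consistent with the response, and nearly the minimum number of readings suffices.

Several questions remain. The polynomial $F_N$ is not explicit. Loads with shared exponents, including constant-power loads, are not covered, and neither are delta connections or loads that drift during probing. It is also open how conditioning improves as inverters are added, and whether an efficient recovery algorithm exists.

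## Appendix

*Proof of Proposition 1.* Let $\mathcal T$ be the set of nodes with constant $v_n$. Let $\mathcal U$ be its complement, and put $M=|\mathcal U|$. We first show that

$$\dim_{\mathbb Q}\mathcal A\ge2M+r. \tag{8}$$

Let $\mathcal R\subset\mathbb Q^{3M}$ be the space of relations, modulo constants, among the generators of the nodes in $\mathcal U$. Let $\mathcal R_{\mathbb L}$ be its span over $\mathbb L:=\mathbb Q(\alpha,\beta)$. Define $\Lambda:\mathcal R_{\mathbb L}\to\mathbb L^M$ by

$$\Lambda(\rho)_n=\rho_{n0}+\rho_{n1}\alpha_n+\rho_{n2}\beta_n .$$

Then $\sum_n\Lambda(\rho)_nx_n$ is constant for every $\rho\in\mathcal R_{\mathbb L}$.

By Assumption 2, $\partial/\partial\alpha_n$ is a derivation of $\mathbb L$. It preserves $\mathcal R_{\mathbb L}$, which has a rational basis. If $\Lambda(\rho)=0$, differentiating gives $\Lambda(\partial\rho/\partial\alpha_n)=-\rho_{n1}e_n$. So $\rho_{n1}x_n$ is constant, and $\rho_{n1}=0$. In the same way $\rho_{n2}=0$, and then $\rho_{n0}=0$.

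Thus $\Lambda$ is injective. Vectors of $\mathbb L^M$ that are independent over $\mathbb L$ are independent over $\mathbb R$, and the real relations among the $x_n$, $n\in\mathcal U$, have dimension $M-r$. Hence $\dim\mathcal R\le M-r$, which is (8). By (6),

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(V,\delta)\ge2M+1. \tag{9}$$

We next show that $\mathcal T$ is empty. For $n\in\mathcal T_0:=\mathcal T\setminus\{1\}$, the quantity $g_n$ is constant, with negative real part because $a_n>0$. So $Y_{\mathcal T_0\mathcal T_0}-\operatorname{dg}(g_{\mathcal T_0})$ is invertible. The equations $I_n=g_nV_n$ then express $V_{\mathcal T_0}$ as a complex affine function of the other voltages. There are two cases.

*Case I: $1\notin\mathcal T$.* The field in (9) is generated by $V_{\mathcal U}$ and $\delta$. These $2M+1$ real germs are therefore algebraically independent.

*Case II: $1\in\mathcal T$.* Now $\delta=p_1+P_1$ with $P_1$ constant, so the field is generated by the $2M+2$ real germs in $V_1$ and $V_{\mathcal U}$. By (9), their ideal of relations has height at most one. It is therefore generated by the irreducible polynomial $u_1-\mathrm{const}$.

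In both cases, the relations $u_n=\mathrm{const}$ and $q_n=\mathrm{const}$ for $n\in\mathcal T$ persist when $V_{\mathcal U}$ takes arbitrary complex values. In Case II, $V_1$ may also take any value on its circle.

A complex affine function of constant modulus is constant. So $V_{\mathcal T_0}$ does not depend on $V_{\mathcal U}$, which means $Y_{\mathcal T_0\mathcal U}=0$. In Case II, the constancy of $q_1=\operatorname{Im}(V_1\bar I_1)$ also gives $Y_{1\mathcal U}=0$. By connectivity, $\mathcal T=\emptyset$ or $\mathcal T=\mathcal N$.

If $\mathcal T=\mathcal N$, then $I_1=yV_1+e$ for constants $y$ and $e$, so $s_1=\bar yu_1+\bar eV_1$. Since $q_1$ is constant on the circle, $e=0$. Then $p_1$ is constant, and so is $\delta$, which is absurd.

Hence $M=N$, and (9) gives the algebraic independence. A rational relation among the generators would now make a Laurent monomial in the $u_n,P_n,Q_n$ identically constant as a function of $(V,P_1)$. By Lemma 1(i), $(p,q,P_1)$ are coordinates near $(w,0)$, where no $u_n$ vanishes. So the monomial involves only the $u_n$, and it must be trivial. Thus $\dim\mathcal A=3N$, and (6) gives $r=N$. ∎

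*Proof of Lemma 4.* Use (4) to write $P_n$ and $Q_n$ as polynomials in $(V,\delta)$. By Cramer's rule, $\nu_1$ is then a rational function of $(V,\delta)$. By Proposition 1, it vanishes wherever (5) is nonsingular. At $\delta=0$, system (5) reads $\dot V=Z\dot I$ and

$$\dot I_m=g_m\dot V_m+V_m\Big[\big((\alpha_m-2)G_m-j(\beta_m-2)B_m\big)\nu_m+c_mG_m-jd_mB_m\Big]. \tag{10}$$

This is nonsingular for all small $g$.

First let only $g_1$ be nonzero. Since $\nu_1=0$,

$$\dot V_1/V_1=Z_{11}(c_1G_1-jd_1B_1)/(1-Z_{11}g_1),$$

and the real part of this expression vanishes. Its linear terms are $c_1G_1\operatorname{Re}Z_{11}+d_1B_1\operatorname{Im}Z_{11}$, so $c_1=d_1=0$.

Suppose now that $(c_n,d_n)\ne0$ for some $n$. Choose such an $n$ closest to node 1 in the graph of nonzero entries of $Z$, and let $1=n_0,\dots,n_\ell=n$ be a shortest path. Then $Z_{n_in_k}=0$ for $|i-k|\ge2$, and $c,d$ vanish on the path except at $n$.

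Fix a small $g_1$. Set $g_{n_i}=\epsilon$ for $0<i<\ell$, and $g=0$ off the path. Set $g_n=\epsilon$ if $c_n\ne0$, and $g_n=-j\epsilon$ otherwise. At node 1 we have $\dot I_1=g_1\dot V_1$, and so

$$(1-Z_{11}g_1)\dot V_1=Z_{1n_1}\dot I_{n_1}. \tag{11}$$

Thus $\dot I_1=O(|\dot I_{n_1}|)$. By (10) and induction on $i$, we get $\dot I_{n_i}=O(\epsilon|\dot I_{n_{i+1}}|)$ for $0<i<\ell$. It follows that the limits $\iota_i:=\lim_{\epsilon\to0}\epsilon^{-(\ell-i+1)}\dot I_{n_i}$ exist for $1\le i\le\ell$. The last is $\iota_\ell=\gamma V_n$, where $\gamma\ne0$ equals $c_n$ or $-jd_n$. The others satisfy

$$\iota_i=\frac{\alpha_{n_i}}2\,\eta_i+\Big(\frac{\alpha_{n_i}}2-1\Big)\frac{V_{n_i}}{\bar V_{n_i}}\,\bar\eta_i,\qquad\eta_i:=Z_{n_in_{i+1}}\iota_{i+1}. \tag{12}$$

Here the voltages are taken at $\epsilon=0$, so $V_{n_i}=w_{n_i}+Z_{n_i1}I_1$.

The map $\eta_i\mapsto\iota_i$ is injective because $\alpha_{n_i}\ne1$, so all $\iota_i$ are nonzero. For $i\ge2$ they do not depend on $g_1$, since then $V_{n_i}=w_{n_i}$. In contrast, $V_{n_1}$ sweeps an open set as $g_1$ varies. So $\iota_1$ sweeps an open set if $\ell=1$. If $\ell\ge2$, it sweeps an arc of a circle, because $\alpha_{n_1}\ne2$.

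However, $\nu_1=0$ means $\dot V_1\in j\mathbb RV_1$, and $(1-Z_{11}g_1)V_1\to w_1$ as $\epsilon\to0$. By (11), $Z_{1n_1}\iota_1$ stays on the fixed line $j\mathbb Rw_1$. This is a contradiction. ∎

*Proof of Proposition 4.* The proof has five steps.

*Step 1: The two states generate the same field.* Let $z^k$ denote the $k$-th powers of all entries of $z_1,\dots,z_N$. By Lemma 1(i), $\mathbb C(z)=\mathbb C(G,B)=\mathbb R(V)[j]$. This field is Galois over $\mathbb C(z^k)$, and any automorphism multiplies each $u_n$, $G_n$, and $B_n$ by a root of unity.

Apply an automorphism to the identity expressing $u_n$ as a rational function of the independent variables $(G,B)$. Compare the constant and linear terms in (2). As $\operatorname{Re}Z_{nn}$ and $\operatorname{Im}Z_{nn}$ are nonzero, all these roots of unity equal one.

Hence $\mathbb C(z^k)=\mathbb R(V)[j]$ for every $k$, and likewise for the primed network. Commensurability now gives $\mathbb R(V)=\mathbb R(V')$.

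By Lemma 1(iii) and unique factorization, each entry of $z_n'$ is then a constant times a Laurent monomial in $z_n$, and conversely. The exponent matrix lies in $GL_3(\mathbb Z)$. From here on, $V\mapsto V'$ is regarded as a real birational map of $\mathbb R^{2N}$. The monomial identities hold on a dense open set, and all limits below are taken within that set.

*Step 2: The monomial map is a permutation.* Put

$$y_n=(y_{n1},y_{n2},y_{n3}):=(u_n,\ p_n^2/u_n,\ q_n^2/u_n),$$

so that $|V_n|^2=y_{n1}$ and $|I_n|^2=y_{n2}+y_{n3}$. Fix $n$. Each $y_{ni}'$ is a positive constant times $\prod_ly_{nl}^{\mu_{il}}$, for an invertible rational matrix $\mu$.

For each $l$, there are states along which $y_{nl}\to0$ while the other $3N-1$ entries of $y$ have finite positive limits. For $l=2,3$, this follows from the coordinates $(p,q)$ of Lemma 1(i). For $l=1$, note that on the subspace $V_n=0$ none of $I_n,u_m,p_m,q_m$, with $m\ne n$, vanishes identically. This is because $n$ has a neighbor and $s_m$ contains the term $\bar Y_{mm}|V_m|^2$. Choose a point of this subspace where all of them are nonzero, and approach it with a generic fixed phase of $V_n$.

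Along such states, $y_m'$ is bounded for $m\ne n$, and so are $V_m'$ and $I_m'$. Take $m\ne n$ with $Y_{mn}'\ne0$. Row $m$ of $I'=Y'(V'-w')$ shows that $V_n'$ is bounded. Then $I_n'$ and $y_n'$ are bounded, so $\mu_{il}\ge0$ for all $i$.

By symmetry $\mu^{-1}$ is nonnegative too, so $\mu$ has exactly one nonzero entry in each row and column. The exponent vectors $(1,0,0)$, $(-1,2,0)$, and $(-1,0,2)$ of the $y_{nl}$ are primitive, and $GL_3(\mathbb Z)$ preserves primitivity. Hence $\mu$ is a permutation matrix.

*Step 3: Voltages correspond to voltages.* Let $\mathcal S$ be the set of nodes at which $u_n'$ is not proportional to $u_n$. Suppose $n\in\mathcal S$, say with $u_n'\propto p_n^2/u_n$.

Consider the states at which $B_n=\tau$ is small and all other entries of $(G,B)$ vanish. As $V$ approaches such a state, $V_m'\to0$ for $m\in\mathcal S$, and $I_m'\to0$ for $m\notin\mathcal S$. By (1),

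$$I_{\mathcal S}'\to-(Z_{\mathcal S\mathcal S}')^{-1}w_{\mathcal S}',$$

which does not depend on $\tau$. But $|I_n'|^2\to u_n(C_1+C_2\tau^2)$ with constants $C_1,C_2>0$. By (2), this has derivative $2C_1|w_n|^2\operatorname{Im}Z_{nn}\ne0$ at $\tau=0$, a contradiction. The case $u_n'\propto q_n^2/u_n$ is the same, with $G_n=\tau$ and $\operatorname{Re}Z_{nn}$. So $\mathcal S$ is empty.

Therefore $u_n'\propto u_n$, and $p_n',q_n'$ are constant multiples of $p_n,q_n$ in some order. It follows that $g_n'=L_n(g_n)$ for an invertible real-linear map $L_n$ of $\mathbb C$ that sends coordinate axes to coordinate axes.

*Step 4: Each $L_n$ is a positive scaling.* By (2), $|1-Z_{nn}'L_n(g_n)|=|1-Z_{nn}g_n|$ for all small $g_n$. Hence $Z_{nn}'L_n(g_n)$ is identically equal to $Z_{nn}g_n$ or to its conjugate.

The number $\kappa_n:=L_n(1)$ lies on an axis, while $Z_{nn}$ and $Z_{nn}'$ lie in the open first quadrant. So there are two types of node:

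- the first has $L_n(g_n)=\kappa_ng_n$ with $\kappa_n>0$;
- the second has $L_n(g_n)=\kappa_n\bar g_n$ with $\kappa_n$ imaginary.

Since $G_1'=G_1$, node 1 is of the first type and $\kappa_1=1$.

Let $m$ be of the first type, and let $n\ne m$ satisfy $Z_{mn}\ne0$. Keep only $g_m$ and $g_n$ nonzero. From $u_m'\propto u_m$ and Lemma 1(ii), we get $\kappa_m\zeta'(L_n(g_n))=\zeta(g_n)$, where $\zeta'$ is the function (3) of the primed network. The right side is holomorphic and not constant. If $n$ were of the second type, the left side would be antiholomorphic. So $n$ is of the first type, and by connectivity all nodes are.

*Step 5: Conclusion.* Near $g=0$, the ratio $V_n'/V_n$ is now a holomorphic function of $g$ with constant modulus. It is therefore a constant $\theta_n$, and $I_n'=\kappa_n\theta_nI_n$. Comparing (1) for the two networks gives

$$w_n'=\theta_nw_n,\qquad Z_{mn}'=\frac{\theta_m}{\kappa_n\theta_n}Z_{mn}.$$

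Both matrices are symmetric, so $\kappa_m\theta_m^2=\kappa_n\theta_n^2$ whenever $Z_{mn}\ne0$. By connectivity, $\kappa_n\theta_n^2=\theta_1^2$ for all $n$.

Put $\theta=\theta_1$, which has modulus one because $u_1'=u_1$, and put $h_n=\theta_n/\theta$. Then $h_n^2=1/\kappa_n>0$, so $h_n$ is real. Finally, $Z'=HZH$ and $s_n'=\kappa_nh_n^2s_n=s_n$. ∎
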